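# Data Growth in ocLTL Programs with Propositional Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A program synthesized from an $\mathsf{ocLTL}$ specification is finite-state on types, but the values it outputs may have to grow forever. We ask how fast, for specifications with propositional inputs and data outputs. Over the dense order there are exactly four cases, and the case is decidable: the number of bits needed by time $t$ is bounded, unbounded but arbitrarily slow, $\Theta(\log t)$, or between $t^{\Omega(1)}$ and $O(t)$. Over the atomless Boolean algebra of propositional formulas we count variables. There the gap below $\log t$ persists and remains decidable, but the gap above it disappears: the rates $\Theta(\log^k t)$ and $2^{\Theta(\log^{1/d}t)}$ occur for all $k,d\ge1$. It is undecidable whether a realizable safety specification can be run with $O(\log t)$ variables, and likewise with $t^{o(1)}$ variables.

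## 1 Introduction

Synthesis over infinite data domains is usually decided by abstracting the data to finitely many types [1, 2, 9]. Asor [1] does so for any effectively presented $\omega$-categorical structure: a finite automaton chooses the next type, and a subroutine supplies a witness. The size of the witnesses is left unspecified. In the motivating application they are formulas, and the algebra of formulas is atomless only because new symbols never run out. We ask how fast a program must consume them, and how fast the bit length must grow when the data are ordered numbers. We take the inputs to be propositional, since a program that has to copy data inputs admits no bound in terms of time alone.

For the dense order we obtain a decidable classification into four cases (Corollary 12). For Boolean algebras we obtain intermediate growth rates (Theorem 18), and we show that decidability holds for budgets below $\log t$ and fails at $\log t$ (Corollary 20). The difference comes from one fact: an interval has a unique simplest point, so a program over the order can be abstracted by following these points. Sets allow a program to simulate probabilistic automata instead. As far as we know, earlier work treats only boundedness [3, 9] or the one-player case [7].

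## 2 Preliminaries

Logarithms are binary, and $\mu$ is Lebesgue measure on $[0,1)$. We consider two $\omega$-categorical structures, both with quantifier elimination.

- $\mathcal Q$ is the set of dyadic rationals in $(0,1)$ with its order, a copy of $(\mathbb Q,<)$. We associate with $a\in\mathcal Q$ the set $[0,a)$.
- $\mathcal B$ is the Lindenbaum–Tarski algebra of propositional logic over $p_1,p_2,\dots$. Reading $p_i$ as the $i$-th binary digit, we identify its elements with finite unions of half-open dyadic intervals in $[0,1)$.

**Definition 1 (Precision).** The *precision* $\|a\|$ of a dyadic number $a$ is the least $n\ge0$ such that $2^na$ is an integer. The precision of $a\in\mathcal B$ is the least $n$ such that $a$ can be written using $p_1,\dots,p_n$.

Thus a nonempty Boolean combination of sets of precision at most $n$ has measure at least $2^{-n}$. We use the following two results.

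**Theorem 2 (Büchi–Landweber [6]).** *In a game on a finite arena with an $\omega$-regular winning condition, one player has a finite-memory winning strategy. The winner and such a strategy are computable.*

A *probabilistic automaton* here has a finite state set, an initial state $q_0$, a set of accepting states, and two transition functions $\delta_0,\delta_1$. On a letter $a$ it moves from $q$ to $\delta_0(q,a)$ or to $\delta_1(q,a)$ by a fair coin. Call it *low* if every word is accepted with probability at most $1/8$, and *high* if some word is accepted with probability at least $1/2$.

**Theorem 3 (Condon–Lipton [8]; see [12, Theorems 1 and 7]).** *Given a probabilistic automaton that is either low or high, it is undecidable which.*

## 3 Precision of Programs

### 3.1 Specifications and Programs

Let $\mathcal M$ be $\mathcal Q$ or $\mathcal B$. Throughout, a *specification* is an $\mathsf{ocLTL}(\mathcal M)$ formula with propositional inputs, propositional outputs, and $s\ge1$ output streams over $\mathcal M$. That is, it is an LTL+P formula whose atoms are propositions and first-order formulas about the previous and the current data outputs. Longer lookback is removed by auxiliary streams that copy earlier outputs [1, §3.2]. This changes $s$ but introduces no new values.

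In each round $t=1,2,\dots$ the environment gives an input and the program answers with its outputs, including a tuple $y_t\in\mathcal M^s$. We fix a dummy tuple $y_0$ of precision at most $1$. A program is any causal function, and realizability is decidable [1].

**Definition 4.** For a program $F$, let $\operatorname{prec}_F(t)$ be the least $n\geq1$ that bounds the precision of all values output by $F$ in the first $t$ rounds, on all inputs. A specification *admits* $O(f)$ if some program realizing it has precision $O(f)$. It *requires* $\Omega(f)$ if every such program has precision $\Omega(f)$. If both hold, it has precision $\Theta(f)$.

Over $\mathcal Q$, no other way of writing the values does better than binary notation, up to a constant factor.

**Proposition 5 (Encodings).** *Let $c$ be an injective encoding of a subset of $\mathcal Q$ by binary strings. There is an order embedding $h$ of this subset into $\mathcal Q$ with $\|h(a)\|\le2|c(a)|+2$.*

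*Proof.* We use the alphabetic code of [10]. Put $w(a)=2^{-2|c(a)|-1}$ and $W(a)=\sum_{b<a}w(b)$. The weights sum to at most $1$. So the open intervals $(W(a),W(a)+w(a))$ lie in $(0,1)$, are disjoint, and are ordered like the elements $a$. Let $h(a)$ be a multiple of $w(a)/2$ in the interval of $a$. ∎

By quantifier elimination, composing a realizing program with $h$ gives a realizing program. Hence our lower bounds over $\mathcal Q$ hold for every encoding. They also bound the memory of any machine whose configuration determines its current output: encode a value by a shortest configuration displaying it, together with the index of the stream.

### 3.2 Cells

The $s$ sets associated with a tuple $y$ partition $[0,1)$. The nonempty parts are the *cells* of $y$, and we name each by its membership vector in $\{0,1\}^s$. Their set of names is the *layer* of $y$. Over $\mathcal Q$ there are at most $s+1$ cells, each an interval $[a,b)$.

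The *transition* from $y$ to $y'$ is the bipartite graph between their layers that joins $c$ to $c'$ when the *piece* $c\cap c'$ is nonempty. By quantifier elimination, this graph and the complete type of $(y,y')$ determine each other. A specification therefore defines an $\omega$-regular set of sequences of inputs, propositional outputs and transitions.

**Proposition 6 (Extension with prescribed measures).** *Let $y$ have precision at most $n$, and let $G$ be a transition starting in the layer of $y$. Assign to each edge of $G$ a positive multiple of $2^{-n}$, so that the numbers on the edges leaving each cell $c$ sum to $\mu(c)$. Then there is $y'$ of precision at most $n$ such that the transition from $y$ to $y'$ is $G$ and the pieces have the assigned measures.*

*Proof.* Over $\mathcal B$, distribute the intervals of length $2^{-n}$ in each cell among its edges as prescribed. Let the $i$-th coordinate of $y'$ be the union of the pieces $(c,c')$ with $c'_i=1$. Over $\mathcal Q$, the edges are the gaps between consecutive values in the order type given by $G$, including the two outer gaps. Lay them out in that order with the assigned lengths. This reproduces $y$ and defines $y'$. ∎

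**Corollary 7.** *Every realizable specification admits $O(t)$.*

*Proof.* Follow the transitions of any realizing program. A cell has at most $2^s$ outgoing edges, so $s$ more bits per round suffice. ∎

## 4 Gaps

### 4.1 Three Games

Fix a specification $\varphi$. We shall locate its precision by solving three finite games. In each round the environment picks an input. The program then picks the propositional outputs and a transition starting in the current layer. The remaining rules are as follows.

1. A *thread* chooses a nonempty set of cells in each layer over an interval of time. In a step from $S$ to $S'$, every predecessor of a cell of $S'$ must lie in $S$. The step is *marked* if some edge leads from $S$ to a cell outside $S'$.

2. An *annotation* of a transition chooses for each new cell one predecessor, its *parent*, and declares some new cells to be *heirs*. Distinct heirs must have distinct parents. A *lineage* chooses one cell in each layer over an interval of time, each cell being the parent of the next. A step is *marked* if it leads to a cell that is not an heir.

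3. A thread or lineage is *bad* if it is infinite and has infinitely many marked steps.

4. The program wins $\Gamma_0$ if the play satisfies $\varphi$ and has no bad thread.

5. In $\Gamma_1$ the environment may also issue a *grant* in any round. If there are infinitely many grants, the program wins when the play satisfies $\varphi$. Otherwise it wins when there is no bad thread.

6. In $\Gamma_2$ the program annotates its transitions. The rules are those of $\Gamma_1$, with lineages in place of threads.

A Büchi automaton can guess a bad thread or lineage, so Theorem 2 applies to all three games. We always include the current layer in the state of a strategy. A *phase* starts in round $1$ or at a grant, and ends just before the next grant. In $\Gamma_0$ there is a single phase.

**Proposition 8 (Pumping).**

1. *Given a finite-memory winning strategy for the program, there is $C$ such that in every play following it, every thread (in $\Gamma_2$, every lineage) has at most $C$ marked steps within each phase.*
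2. *Let a finite-memory winning strategy for the environment in $\Gamma_1$ or $\Gamma_2$ produce a play satisfying $\varphi$. Then there are no grants after some time $t_0$. If the strategy has the same state after rounds $u$ and $v$, where $t_0\le u<v$, then repeating rounds $u+1,\dots,v$ forever gives a play with a bad thread (in $\Gamma_2$, a bad lineage).*

*Proof.* For 1, ignore the first round of the phase. Before each marked step, record the state of the strategy and the current set or cell. If a record repeats, the environment can repeat the intervening inputs forever, without grants. This produces a bad thread or lineage, and the program loses. So the number of marked steps is at most one more than the number of possible records.

For 2, a play with infinitely many grants that satisfies $\varphi$ is won by the program, so $t_0$ exists. The repeated play follows the environment's strategy and has finitely many grants. The environment wins it, which gives the claim. ∎

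### 4.2 Below Logarithmic Precision

**Theorem 9 (First gap).** *For a realizable specification $\varphi$ with propositional inputs over $\mathcal Q$ or $\mathcal B$, exactly one of the following holds, and it is decidable which.*

1. *$\varphi$ admits $O(1)$.*
2. *$\varphi$ does not admit $O(1)$, but admits $O(g)$ for every positive, nondecreasing, unbounded $g$.*
3. *$\varphi$ requires $\Omega(\log t)$.*

*Proof.* The cases exclude each other. Suppose first that the program wins $\Gamma_0$ or $\Gamma_1$. Take a finite-memory winning strategy and $C$ as in Proposition 8. Put $e=2^s$, and choose $b$ with $2^b\ge e(2e)^C$. We realize the transitions of the strategy while adding only $b$ bits per phase, by the even splitting of [3].

If a phase starts with precision $n$, measure everything in units of $2^{-n-b}$. Every cell then starts with at least $2^b$ units. In each round, divide the units of each cell as evenly as possible among its edges, and apply Proposition 6. We claim that each cell always has at least $e$ units, so that this remains possible.

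Assume the claim for all earlier layers of the phase. Then each edge so far has received at least a fraction $1/(2e)$ of its source. Given a current cell $c$, take in each layer of the phase the cells that have a path to $c$. They form a thread, and each of them has an edge into the next set of the thread. So the measure of the thread is unchanged at an unmarked step, and shrinks by a factor of at most $2e$ at a marked step. Hence $c$ has at least $2^b/(2e)^C\ge e$ units, proving the claim.

A win in $\Gamma_0$ thus gives bounded precision. Given a win in $\Gamma_1$, let the concrete program issue grants to the strategy at times $t_1<t_2<\cdots$ with $g(t_i)\ge bi$. There are infinitely many grants, so $\varphi$ is satisfied, and the precision is at most $g(t)+O(1)$.

Conversely, consider a run of precision at most $n$. The union of the cells of a thread decreases with time, and it loses a piece of measure at least $2^{-n}$ at each marked step. So a realizing program of bounded precision wins $\Gamma_0$.

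Finally, suppose the environment wins $\Gamma_1$ with a strategy having $K$ states. Play it against a realizing program $F$, take $t_0$ from Proposition 8, and let $t\geq t_0$ and $n=\operatorname{prec}_F(t)$. Suppose two times $u<v$ in $[t_0,t]$ have the same state and the same vector of cell measures. Repeat rounds $u+1,\dots,v$ forever, giving each edge the measure of its piece as a weight. In this periodic play the weight entering each cell equals the weight leaving it. So the weight of a thread never increases, and it drops by at least $2^{-n}$ at every marked step. There is therefore no bad thread, contradicting Proposition 8. We conclude that
$$t-t_0\le K(2^n+1)^{e},$$
and so $n=\Omega(\log t)$. Solving $\Gamma_0$ and $\Gamma_1$ thus decides the case. ∎

### 4.3 The Dense Order

A nonempty interval $c=[a,b)\subseteq[0,1)$ contains a unique dyadic number of least precision, because between two numbers of equal precision lies one of smaller precision. Call it the *simplest point* $\sigma(c)$, and call $\|\sigma(c)\|$ the *depth* of $c$. If $a$ is dyadic, the depth is at most $\|a\|$.

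**Theorem 10 (Second gap).** *Let $\varphi$ be a specification over $\mathcal Q$ with propositional inputs, $s$ data streams and lookback $1$. If the program wins $\Gamma_2$, then $\varphi$ admits $O(\log t)$. Otherwise $\varphi$ requires $\Omega(t^{1/s})$.*

*Proof.* Suppose the environment wins, with a strategy having $K$ states, and let $F$ realize $\varphi$. Annotate the transitions of $F$ as follows. The parent of a new cell $c'$ is the old cell $c$ containing $\sigma(c')$, and $c'$ is an heir when $\sigma(c')=\sigma(c)$. Distinct cells have distinct simplest points, so this is an annotation. An heir has the depth of its parent. By uniqueness of $\sigma(c)$, any other cell has greater depth than its parent.

Play the environment's strategy against this annotated program. Take $t_0$ from Proposition 8, and let $t\ge t_0$ and $n=\operatorname{prec}_F(t)$. Suppose two times in $[t_0,t]$ have the same state and the same vector of depths. Repeating the rounds between them gives a play whose cells are periodically labelled by depths in $\{0,\dots,n\}$. Along a lineage the label never decreases, and it increases at each marked step. So there is no bad lineage, contradicting Proposition 8. The cell containing $0$ has depth $0$, and there are at most $s$ others. Hence
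$$t-t_0\le K(n+1)^s,$$
which is the lower bound.

Now suppose the program wins. Take a finite-memory winning strategy and $C$ as in Proposition 8. Consider a phase that starts with precision $n$ and has at most $T$ rounds, where $T$ is a power of two. Put
$$e=2^s,\qquad R=2eT,\qquad u_j=2^{-n}R^{-j}.$$
The *level* of a cell is the number of marked steps on its lineage since the start of the phase, so it is at most $C$. We maintain the following invariant:

> After $k$ rounds of the phase, every cell of level $j$ has length at least $u_j-ke\,u_{j+1}$.

It holds for $k=0$. For the next round, consider a cell $c$ of level $j$. Select the edge to its heir if it has one, and otherwise any outgoing edge. Give length $u_{j+1}$ to every other outgoing edge, and the remainder to the selected one. The remainder is at least
$$u_j-(k+1)e\,u_{j+1}\ \ge\ u_j/2\ \ge\ u_{j+1}.$$
The heir of $c$ has level $j$ and contains the selected piece. Any other cell with parent $c$ has level $j+1$ and contains a piece of length at least $u_{j+1}$. So the invariant is preserved. All lengths are multiples of $u_{C+1}$, and by Proposition 6 the phase adds at most $(C+1)\log(2eT)$ bits.

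Issue grants in the rounds $t_i=2^{2^i}$, so that $\varphi$ is satisfied. The phase starting at $t_i$ has $T=t_{i+1}$ and adds $O(2^i)$ bits. For $t_i\le t<t_{i+1}$ the total is $O(2^i)=O(\log t)$. ∎

**Remark 11.** All the resulting cases occur. The specification $\top$ admits $O(1)$. A stream that never increases and decreases infinitely often is in case 2 of Theorem 9. A strictly decreasing stream has precision $\Theta(\log t)$.

For the polynomial case, keep $k$ intervals. In each step the program picks an index $i$ and an interior point of the $i$-th interval. The input selects the side that is kept, and the intervals of index greater than $i$ are reset to a fixed interval. An environment that keeps the shorter side allows at most $n$ cuts of an interval between resets at precision $n$, hence at most $(n+1)^k$ steps. Conversely, after the $m$-th cut of the first interval, the program can cut each of the others $m$ times between resets, in nested loops. This lasts $\Theta(m^{k-1})$ steps at precision $O(m)$. So $\Theta(t^{1/k})$ occurs with $O(k)$ streams.

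**Corollary 12 (Classification).** *A realizable specification over $\mathcal Q$ with propositional inputs is in exactly one of four cases:*

1. *bounded precision;*
2. *unbounded but arbitrarily slow precision;*
3. *precision $\Theta(\log t)$;*
4. *precision between $\Omega(t^{1/s})$ and $O(t)$.*

*The case is decidable, in 2-EXPTIME for fixed $s$ and lookback $1$.*

*Proof.* Combine Corollary 7 with Theorems 9 and 10. For fixed $s$, each winning condition is a positive Boolean combination of $\varphi$ and fixed $\omega$-regular conditions. It has a Büchi automaton of exponential size, and determinizing it and solving the parity game takes doubly exponential time. ∎

## 5 Atomless Boolean Algebras

We now show that the second gap fails over $\mathcal B$, and that one cannot decide whether $O(\log t)$ is admitted.

### 5.1 Scripts

We present specifications as *scripts*. A script has finitely many registers holding elements of $\mathcal B$, and is built from the following instructions.

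- Simultaneous assignments of Boolean terms, and `assert X≠0`.
- `split X`: the program picks an element $Z$, and then the environment replaces $X$ by $X\wedge Z$ or by $X\wedge\neg Z$.
- Finite choices made by the environment.
- Loops `while ⋆`, whose continuation is decided by the program.

To obtain a specification, make $Z$ and the registers output streams. Keep the position in the script and the program's decisions in propositional outputs, and take the environment's decisions from the inputs. After one initial round, each instruction takes one round, except that `split` takes two. The result is a *safety specification* $\alpha\wedge\mathsf G\beta$, where $\mathsf X$ is the only temporal operator in $\alpha$ and $\beta$. Realizing it means executing the script without ever failing an assertion.

For lower bounds we fix an environment, the *adversary*. At `split↓` it keeps a part of smaller measure, and at `split↑` a part of larger measure. The arrows only describe the adversary and do not affect the specification.

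For upper bounds we fix how the program splits. Put $\eta_t=2^{-\lceil2\log t\rceil-3}$, so that $\sum_t\eta_t<1/4$. One register $C$ serves as a clock and does not interact with the others. At the $i$-th split of $C$ since `C:=1`, the *balanced program* picks $Z=p_i$. Thus $C$ stays nonzero and has precision at most $i$. For any other register $X$, in round $t$, it picks a set $Z\subseteq X$ of precision at most $\log(1/\eta_t)$ with
$$|\mu(Z)-\mu(X)/2|\le\eta_t .$$
This is possible by induction on $t$, and these registers always have precision $O(\log t)$.

### 5.2 Routines

A *routine* $P(X)$ is a piece of script that, if it terminates, replaces $X$ by a subset of $X$. Its other registers are private. It may contain a placeholder `tick`, to be filled later by code that does not touch its registers.

**Definition 13.** $P$ *achieves* $(\varepsilon,k)$ if the balanced program can take its loop decisions so that, against any environment, at most $k$ ticks are executed and on termination
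$$\mu(X_{\rm out})\le\varepsilon\,\mu(X_{\rm in})+E.$$
Here the *error* $E$ is the sum of $\eta_t$ over the rounds of the run. $P$ is *$d$-strong* if it achieves $(8^{-j^d},2^{O(j)})$ for all integers $j\ge1$.

$P$ *retains* $(\varepsilon,k)$ if, for any program playing against the adversary, every terminating run with at most $k$ ticks has $\mu(X_{\rm out})\ge\varepsilon\,\mu(X_{\rm in})$. We allow $k=\infty$.

Our first routine, $\mathrm{Cut}(X)$, executes `split↑ X` three times. It is $0$-strong and retains $(1/8,\infty)$.

The routine $\mathrm{Coin}(X)$ depends on a probabilistic automaton. It starts with $X_{q_0}:=X$, and $X_q:=0$ for the other states. The environment then supplies letters until it chooses to stop. On a letter $a$, the routine executes $H_q:=X_q$ and `split` $H_q$ for each state $q$, and then simultaneously assigns
$$X_r:=\bigvee_{\delta_0(q,a)=r}H_q\ \vee\bigvee_{\delta_1(q,a)=r}(X_q\setminus H_q).$$
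At the end, $X$ becomes the union of the $X_q$ over accepting $q$. The adversary's behaviour here is fixed in the next proof.

**Proposition 14.** *If the automaton is low, $\mathrm{Coin}$ is $0$-strong. If it is high, $\mathrm{Coin}$ retains $(1/2,\infty)$, with an adversary that always supplies the same word.*

*Proof.* The sets $X_q$ always partition $X_{\rm in}$. Suppose the word supplied is $a_1\cdots a_m$. Let $v_i(q)$ be the probability of accepting $a_{i+1}\cdots a_m$ from $q$, and let $\Phi_i=\sum_q\mu(X_q)v_i(q)$, evaluated after $i$ letters. Then $\Phi_0=v_0(q_0)\mu(X_{\rm in})$ and $\Phi_m=\mu(X_{\rm out})$. While reading $a_i$ we have
$$\Phi_i-\Phi_{i-1}=\sum_q\Big(\mu(H_q)-\tfrac12\mu(X_q)\Big)\Big(v_i(\delta_0(q,a_i))-v_i(\delta_1(q,a_i))\Big).$$
For the balanced program each summand is at most the $\eta_t$ of its split, which proves the first claim.

In the high case, the adversary supplies a fixed word accepted with probability at least $1/2$. Exchanging the two parts of a split changes the sign of its summand, so the adversary can make every summand nonnegative. ∎

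The next routine adapts the amplification gadget of [11]. We write $\mathrm{Amp}^d$ for its $d$-fold iteration.

```
Amp(P)(X):
  L := X;  R := X
  while ⋆ {
    tick;  U := L;  V := R
    while ⋆ { tick;  split↓ U;  P(V) }
    L := L \ U;  R := R \ V
  }
  X := L ∨ (X \ R)
```

**Proposition 15 (Amplification).**

1. *If $P$ is $d$-strong, then $\mathrm{Amp}(P)$ is $(d+1)$-strong.*
2. *If $P$ retains $(1/2,\infty)$, so does $\mathrm{Amp}(P)$.*
3. *If $P$ retains $(\varepsilon,k)$ with $1\le k<\infty$, then $\mathrm{Amp}(P)$ retains $(\frac12\varepsilon^{\log 2k},k)$.*

*Proof.* Write $\lambda=\mu(X_{\rm in})$.

For 1, given $j$, put $x=j^{d+1}$. Run the outer loop $r=4x8^j$ times and each inner loop $3j$ times, with $P$ achieving the factor $8^{-j^d}$. This takes $2^{O(j)}$ ticks. Up to the errors incurred in it, each inner loop ends with
$$\mu(U)\ge8^{-j}\mu(L),\qquad \mu(V)\le8^{-3x}\lambda .$$
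Errors come from disjoint sets of rounds and are only ever multiplied by factors at most $1$. Hence
$$\mu(X_{\rm out})\le\big((1-8^{-j})^r+r8^{-3x}\big)\lambda+E\le\big(\exp(-4x)+4x8^{-2x}\big)\lambda+E.$$
For integers $x\ge1$, each of the two terms in the last parentheses is at most $8^{-x}/2$.

For 2, an inner loop with $m$ iterations ends with $\mu(U)\le2^{-m}\mu(L)$ and $\mu(V)\ge2^{-m}\mu(R)$. So the inequality $\mu(L)\ge\mu(R)$ is preserved. At the end,
$$\mu(X_{\rm out})\ge\max\{\mu(L),\lambda-\mu(R)\}\ge\lambda/2 .$$

For 3, there are at most $k$ outer iterations. If every inner loop has at least $\log2k$ iterations, then at the end $\mu(L)\ge(1-\frac1{2k})^k\lambda\ge\lambda/2$. Otherwise consider an inner loop with fewer. If it starts with $\mu(R)\le\lambda/2$, then $X\setminus R$ already has measure at least $\lambda/2$. If not, it ends with $\mu(V)\ge\varepsilon^{\log2k}\lambda/2$, and this set $V$ is contained in $X_{\rm out}$. ∎

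The last family of routines is defined by induction on $k$.

```
Nest_1(X):
  while ⋆ { tick;  split↑ X }

Nest_{k+1}(X):
  K := 0
  while ⋆ { tick;  V := X;  Nest_k(V);  K := K ∨ V;  split↑ X }
  X := X ∨ K
```

**Proposition 16.** *For fixed $k$ and every integer $h\ge1$, $\mathrm{Nest}_k$ achieves $(2^{-h},O(h^k))$ and retains $(2^{-kh},h^k-1)$.*

*Proof.* The case $k=1$ is immediate. For $\mathrm{Nest}_{k+1}$, run the loop $h+1$ times, with each call achieving the factor $2^{-2h-2}$. This takes $O(h^{k+1})$ ticks and achieves the factor $2^{-h-1}+(h+1)2^{-2h-2}\le2^{-h}$.

Now take a run against the adversary with fewer than $h^{k+1}$ ticks. If the loop has fewer than $h$ iterations, $X$ keeps at least a fraction $2^{-h}$ of its measure. Otherwise one of the first $h$ calls has fewer than $h^k$ ticks. Its argument has measure at least $2^{-h}\mu(X_{\rm in})$, so it contributes at least $2^{-(k+1)h}\mu(X_{\rm in})$ to $K$. ∎

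### 5.3 Intermediate Growth

We assemble routines into two scripts. Both repeatedly remove the result of a routine from a set $A$ that must remain nonempty.

```
Spend(P,D):  X := D;  P(X);  D := D \ X;  assert D≠0      (X private)

S(P):        A := 1;  forever { C := 1;  Spend(P,A) }

S(N,P):      A := 1;  forever { D := 1;  Spend(N,A) }
```

In both scripts, each tick of $P$ is replaced by `split↓ C; assert C≠0`. In $S(N,P)$, each tick of $N$ is replaced by `C := 1; Spend(P,D)`. An iteration of the `forever` loop is a *pass*.

**Proposition 17.** *Let $P$ and $N$ be built from the routines above, using $\mathrm{Coin}$ only for a high automaton. Let $F$ realize the script in question, and put $n=\operatorname{prec}_F(t)$.*

1. *For $S(P)$: if $P$ retains $(\varepsilon,n)$, then $t=O(n^2/\varepsilon)$.*
2. *For $S(N,P)$: if $P$ retains $(1/2,\infty)$ and $N$ retains $(\varepsilon,n)$, then $t=O(n^3/\varepsilon)$.*

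*The implied constants depend only on the script and the adversary's word.*

*Proof.* Play $t$ rounds against the adversary. A register that passes an assertion has measure at least $2^{-n}$. Each tick of $P$ at least halves $\mu(C)$, so a call of $P$ completes at most $n$ ticks. The adversary's word is fixed and the body of every `while ⋆` loop starts with a tick. So a call of $P$, finished or not, takes $O(n)$ rounds.

In case 1 a pass therefore takes $O(n)$ rounds. In case 2 each completed tick of $N$ at least halves $\mu(D)$. So a pass completes at most $n$ ticks of $N$ and takes $O(n^2)$ rounds.

In both cases a completed pass multiplies $\mu(A)$ by at most $1-\varepsilon$. Since $\mu(A)\ge2^{-n}$ after each one, at most $n/\varepsilon$ passes are completed. ∎

**Theorem 18 (Intermediate growth).** *For all integers $k,d\ge1$ there are safety specifications over $\mathcal B$, with propositional inputs, of precision $\Theta(\log^kt)$ and of precision $2^{\Theta(\log^{1/d}t)}$.*

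*Proof.* We use $S(\mathrm{Nest}_k)$ and $S(\mathrm{Amp}^d(\mathrm{Cut}))$.

For the upper bounds, let the balanced program achieve the factor $1/(4i^2)$ in pass $i$. Then at all times
$$\mu(A)\ge1-\sum_i\frac1{4i^2}-\sum_t\eta_t>0,$$
so no assertion fails. By Proposition 16, pass $i$ of the first script takes $O(\log^k2i)$ ticks. In the second script the routine is $d$-strong by Proposition 15, so pass $i$ takes $2^{O(\log^{1/d}2i)}$ ticks. These numbers bound the precision of $C$, and $i\le t$. All other registers have precision $O(\log t)$.

For the lower bounds, let $n=\operatorname{prec}_F(t)$. Proposition 16 with $h=\lfloor n^{1/k}\rfloor+1$ shows that $\mathrm{Nest}_k$ retains $(2^{-O(n^{1/k})},n)$. Applying Proposition 15(3) $d$ times shows that $\mathrm{Amp}^d(\mathrm{Cut})$ retains $(2^{-O(\log^d2n)},n)$. Proposition 17 now gives $t\le2^{O(n^{1/k})}$ and $t\le2^{O(\log^d2n)}$, respectively. Solving for $n$ gives the claims. ∎

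### 5.4 Undecidability

**Theorem 19.** *Fix integers $k\ge2$ and $d\ge1$. Consider realizable safety specifications over $\mathcal B$ with propositional inputs, the number of streams being part of the instance. No algorithm separates*

1. *those admitting $O(\log t)$ from those requiring $\Omega(\log^kt)$, or*
2. *those admitting $2^{O(\log^{1/d}t)}$ from those requiring $\Omega(\sqrt t)$.*

*Proof.* Given a probabilistic automaton that is low or high, construct
$$\varphi_1=S\big(\mathrm{Nest}_k,\mathrm{Amp}^2(\mathrm{Coin})\big),\qquad\varphi_2=S\big(\mathrm{Amp}^d(\mathrm{Coin})\big).$$

Suppose the automaton is low. By Propositions 14 and 15, $\mathrm{Amp}^d(\mathrm{Coin})$ is $d$-strong. The upper bound argument of Theorem 18 shows that $\varphi_2$ admits $2^{O(\log^{1/d}t)}$. An environment that never ends a word causes no harm: no further assertion is reached, and the registers being split keep precision $O(\log t)$.

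For $\varphi_1$, let $\mathrm{Nest}_k$ achieve the factor $1/(4i^2)$ in pass $i$, which keeps $A$ nonzero as before. This takes at most $m_i=O(\log^k2i)$ of its ticks. In each of them let $\mathrm{Amp}^2(\mathrm{Coin})$ achieve the factor $1/(2m_i)$. Then $\mu(D)\ge1-\frac12-\frac14$ throughout the pass. Since $\mathrm{Amp}^2(\mathrm{Coin})$ is $2$-strong, each call splits $C$ at most
$$2^{O(\sqrt{\log2m_i})}=O(\log2i)$$
times. Hence $\varphi_1$ admits $O(\log t)$.

Suppose the automaton is high. By Propositions 14 and 15, every iterate of $\mathrm{Amp}$ on $\mathrm{Coin}$ retains $(1/2,\infty)$. For $\varphi_2$, Proposition 17(1) gives $t=O(n^2)$, so $\varphi_2$ requires $\Omega(\sqrt t)$. For $\varphi_1$, Propositions 16 and 17(2) give $t\le2^{O(n^{1/k})}$, so $\varphi_1$ requires $\Omega(\log^kt)$.

Finally, we can decide whether the constructed specification is realizable [1]. If it is not, the automaton is high. If it is, a separating algorithm would tell whether the automaton is low or high, contradicting Theorem 3. ∎

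## 6 Application

Consider a program whose outputs are propositional formulas, as in the Lindenbaum–Tarski setting of [1, 2]. Its *vocabulary* at time $t$ is the largest number of distinct variables it has used so far, over all inputs. The vocabulary is at most the precision, when each output is written with the variables of Definition 1. Conversely, renaming variables in order of first use is causal and preserves types, and it makes the precision at most the vocabulary. Our results over $\mathcal B$ therefore measure the supply of fresh symbols that a specification needs.

**Corollary 20.** *Fix a positive nondecreasing function $f$. Consider the problem of deciding whether a realizable specification over $\mathcal B$ with propositional inputs has a program with vocabulary $O(f)$.*

1. *It is decidable if $f=o(\log t)$.*
2. *It is undecidable if $f=\Omega(\log t)$ and $f=O(\log^kt)$ for some $k$.*
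3. *It is undecidable if $f=\Omega(2^{\log^\delta t})$ for some $\delta>0$ and $f=o(\sqrt t)$.*

*It is also undecidable whether vocabulary $t^{o(1)}$ suffices. The undecidability claims hold already for safety specifications.*

*Proof.* Item 1 is Theorem 9. Item 2 is Theorem 19(1) with exponent $k+1$. Item 3 is Theorem 19(2) with $1/d<\delta$, and the last claim is Theorem 19(2) with $d=2$. ∎

Over $\mathcal Q$, in contrast, a specification that admits $t^{o(1)}$ already admits $O(\log t)$, and the proof of Theorem 10 constructs such a program.

## 7 Related Work

We describe the closest results and the ideas taken from them.

1. **ocLTL and Guarded Successor:** Asor [1, 2] decides realizability and produces outputs by solving for witnesses. Proposition 6 is a quantitative form of the extension property in [1]. Neither work studies the growth of the witnesses.

2. **Population control:** Bertrand et al. [3] decide whether a controller can synchronize every finite population of agents. Threads are the complements of their accumulators, and $\Gamma_0$ is their capacity game with an $\omega$-regular side condition. The bounded case of Theorem 9, including even splitting, is essentially theirs, and we claim no novelty for it. Our logarithmic lower bound parallels their polynomial bound on synchronization time.

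3. **Register games:** Exibard, Filiot and Khalimov [9] solve one-sided games over $(\mathbb N,\le)$ and $(\mathbb Q,\le)$, and assign values online to constraint sequences whose chains are bounded. Their question is whether values exist. Theorem 10 measures their growth when the chains are unbounded. They also show that games over $(\mathbb N,\le)$ are undecidable when both players supply data.

4. **Size-change abstraction:** Colcombet, Daviaud and Zuleger [7] show that the longest run of a terminating size-change system with values in $\{0,\dots,N\}$ has length $\Theta(N^\alpha)$ for a computable rational $\alpha$. This one-player result is a sharper estimate within our logarithmic case. The polynomial case, where $N$ values last only polylogarithmically many rounds, has no counterpart there.

5. **Boundedness games:** Replacing a boundedness condition by an $\omega$-regular one, and recovering the bound from finite memory, is a known method. See Bojańczyk [4], and also [3, 9]. The new step in Theorem 10 is the use of simplest points to extract lineages from an arbitrary program.

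6. **Probabilistic automata:** Our source of undecidability is [8], and $\mathrm{Amp}$ is based on the gadget of Gimbert and Oualhadj [11]. Iterating it resembles the bounded-width programs for the coin problem of Brody and Verbin [5]. In our setting there is no randomness and the program may split as unevenly as it likes, so fairness has to be enforced by the adversary.

## 8 Conclusion

For specifications with propositional inputs, the growth of synthesized data over the dense order falls into four decidable cases. Over the atomless Boolean algebra it has a decidable gap below $\log t$, infinitely many intermediate rates above it, and an undecidable threshold at $\log t$ itself. Although realizability over both structures is decided by the same reduction to types, only over the order can one decide whether logarithmic precision suffices.

Several questions remain open. We do not determine the exponent in the polynomial case over $\mathcal Q$, and we do not treat data inputs. Over $\mathcal B$, our upper bounds count variables and say nothing useful about the length of the formulas. Corollary 20 also leaves out budgets from $\sqrt t$ up to $t$, and those between the polylogarithms and the functions $2^{\log^\delta t}$. We know of no specification whose precision lies in the latter range, and it may be a further gap.
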